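\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hM}{\widehat{M}}

\title{Residual Independence in Location-Scale Noise Models:\\ Optimal Rates without an Exact Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
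\maketitle

\begin{abstract}
In a location-scale noise model (LSNM), the causal direction can be read off from which standardized residual is independent of its regressor. Sun and Schulte proved that the causal residual is independent for any noise distribution, provided that the conditional mean and standard deviation are fitted exactly. We replace this oracle statement by an optimal finite-sample one. With $N$ observations, $d$ regressors and smoothness $s$, the kernel dependence between regressor and residual can be estimated with error of order $\max\{N^{-1/2},N^{-4s/(4s+d)}\}$, and no faster. The estimator uses no model of the noise, and the error of the initial fit enters only through its fourth power. For two variables whose anti-causal residual has dependence at least $\gamma$, the minimax number of observations needed to find the direction is of order $\gamma^{-\max\{2,\,1+1/(4s)\}}$. The lower bound holds even when the noise is known to be logistic. In this worst-case sense, independence testing gives up no sample efficiency to a correctly specified likelihood.
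\end{abstract}

\section{Introduction}

Dependence between two variables does not reveal which one is the cause. To orient the edge from observational data, one has to restrict the mechanism. A widely used restriction is the location-scale noise model (LSNM)~\citep{khemakhem,strobl,immer},
\begin{equation}\label{eq:lsnm}
Y:=f(X)+g(X)\cdot Z,\qquad Z\indep X,\quad g>0 .
\end{equation}
Such a model is fitted in both directions. One of the fits is then selected, either by maximum likelihood (ML) or by independence testing (IT) of the residual against the regressor.

\citet{sun} showed that ML selection can fail when the noise distribution is misspecified. Their main theorem explains why IT is more reliable \citep[Theorem 5.1]{sun}: if \eqref{eq:lsnm} holds and
\begin{equation}\label{eq:exact}
\widehat f(X)=\E[Y\mid X],\qquad \widehat g(X)=\V[Y\mid X]^{1/2},
\end{equation}
then $(Y-\widehat f(X))/\widehat g(X)$ is independent of $X$, whatever the law of $Z$.

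A fit obtained from data does not satisfy \eqref{eq:exact}. Its error creates dependence in the causal direction, which can exceed the real dependence in the anti-causal direction. Sun and Schulte name the need for accurate fits and large samples as limitations of IT, and leave its sample efficiency to future work. We determine how much of their theorem can be achieved from $N$ observations. Dependence is measured by the square root of the Hilbert--Schmidt independence criterion (HSIC), the criterion used in their algorithm.

Our contributions are these:
\begin{itemize}
\item We remove condition \eqref{eq:exact}. A corrected HSIC statistic depends on the fitting error only to fourth order. With one regressor and smoothness $s\ge1/4$, it reaches the oracle rate $N^{-1/2}$ for every distribution of the regressor (Theorem~\ref{thm:block}). For $s>1/4$ it yields a valid permutation test (Theorem~\ref{thm:perm}).
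\item We find the minimax rate $\max\{N^{-1/2},N^{-4s/(4s+d)}\}$ for every smoothness $s$ and every number $d$ of regressors (Theorems~\ref{thm:lowertest} and~\ref{thm:main}). Thus the oracle rate is attainable if and only if $s\ge d/4$.
\item We show that corrected IT is rate optimal among all methods of cause-effect inference, including methods that are told the noise distribution (Theorem~\ref{thm:lowerdir} and Corollary~\ref{cor:dir}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:upper} the matching methods, and Section~\ref{sec:limits} their limitations. The longer proofs are in the appendix.

\section{Related works}\label{sec:related}

{\em LSNM Identifiability and Noise Misspecification.}
Conditions for identifiability are given in \citep{khemakhem,strobl,immer,sun,xia}. Failures of misspecified likelihoods are studied in \citep{pitfalls,sun}, and more flexible noise families are proposed in \citep{tran,skewd}. We ask how many observations an identifiable model requires.

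{\em Guarantees for Residual-Based Discovery.}
For additive noise, consistency is proved in \citep{kpotufe,mooij}. Sun and Schulte outline an extension to LSNMs, assuming that the fitted residuals converge. \citet{loscar} build directly on their main theorem. They estimate the scale from quantiles, and give a consistent estimator for a finite-dimensional spline model. \citet{xia} prove graph recovery under sparse basis expansions. We are not aware of an earlier minimax rate for the nonparametric problem.

{\em Testing with Fitted Residuals.}
Root-$N$ tests of the location-scale hypothesis are known under differentiability assumptions on $f$, $g$ and the distributions of the design and the noise \citep{evk1,neumeyer}. Our root-$N$ result for one regressor needs none of these to be differentiable. The use of neighbouring responses in such tests appears in \citep{evk2}. The closest recent work is by \citet{wornbard}, who debias kernel dependence measures for additive-noise residuals and obtain efficient inference with a bootstrap. We also estimate the scale, and we cover the range in which root-$N$ inference is impossible.

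{\em Estimation of Nonlinear Functionals.}
The exponent $4s/(4s+d)$ is familiar from integral functionals of a density \citep{bickel,birge}. Our upper bounds adapt the method developed there: expand around a pilot estimate, then estimate the quadratic and cubic terms by U-statistics at several resolutions \citep{kerk,tchetgen,robins}. Our lower bounds use the chi-square method \citep{ingster}, and the observation from variance estimation that a rough mean imitates additional noise \citep{wang,shen}. The new step for the causal problem is a random LSNM whose average is exactly symmetric in cause and effect.

\section{Preliminaries}\label{sec:prelim}

This section defines the dependence measure, the model classes and the decision problem.

\subsection{Definition of residual dependence}

Let $(X,Y)$ have law $P$ on $[0,1]^d\times\R$, and let $P_x$ be the law of $Y$ given $X=x$. Write $f^*(x)$ and $g^*(x)$ for its mean and standard deviation, and put $Z^*=(Y-f^*(X))/g^*(X)$.

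Let $\phi$ be the feature map of a Gaussian kernel of fixed bandwidth, on $\R$ or on $\R^d$. It has norm one and bounded derivatives of every order. The map $\mu\mapsto\int\phi\,d\mu$ is injective on finite signed measures \citep{sriper}. With $\Cov(U,V)=\E[(U-\E U)\otimes V]$, define
\[
\Sigma(P)=\Cov\big(\phi(X),\phi(Z^*)\big),\qquad \Delta(P)=\|\Sigma(P)\| ,
\]
using the Hilbert--Schmidt norm. Then $\Delta(P)^2=\mathit{HSIC}(X,Z^*)$ \citep{gretton}. The theorem of Sun and Schulte says that $\Delta(P)=0$ for an LSNM. Conversely, if $\Delta(P)=0$, then \eqref{eq:lsnm} holds with $f^*,g^*,Z^*$.

\subsection{Definition of the model classes}

Fix $s>0$ and $L\ge1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the derivatives of order $\lceil s\rceil-1$. Let $\cU$ consist of the smooth functions $u$ on $\R$ with $|u^{(j)}(y)|\le1+y^4$ for $0\le j\le\lceil s\rceil$. For a signed measure put $\|\mu\|_*=\sup_{u\in\cU}|\int u\,d\mu|$.

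The class $\cA_d(s,L)$ consists of the laws such that, for all $x$ and all $u\in\cU$,
\[
\E[Y^6\mid X=x]\le L,\qquad \V[Y\mid X=x]\ge1/L,\qquad \big\|\E[u(Y)\mid X=\cdot\,]\big\|_{C^s}\le L .
\]
It places no condition on the law of $X$. The subclass $\cB_d(s,L)$ also requires $X$ to have a density $p\ge1/L$ with $\|p\|_{C^s}\le L$.

By the chain rule, an LSNM lies in $\cA_d(s,L)$ for some $L$ if $f,g\in C^s$ and $Z$ is non-constant with $\max\{6,4+\lceil s\rceil\}$ finite moments. The noise may be skewed, bounded or discrete.

Throughout, $c$ and the constants in $O(\cdot)$ depend only on $s,d,L$ and the bandwidth. We write
\[
\beta=\min\{s/d,\,1/4\},\qquad r_N=N^{-4\beta/(4\beta+1)}=\max\{N^{-1/2},\,N^{-4s/(4s+d)}\}.
\]

\subsection{Problem definition: cause-effect inference with a gap}

Now let $(X,Y)$ range over $\R^2$. In each direction we measure dependence on a bounded window for the regressor, taken to be $[0,1]$. Let $P^{\to}$ be the law of $(X,Y)$ given $X\in[0,1]$, and $P^{\leftarrow}$ the law of $(Y,X)$ given $Y\in[0,1]$. The class $\cP(s,L)$ consists of the laws for which both events have probability at least $1/L$ and $P^\to,P^\leftarrow\in\cB_1(s,L)$.

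An LSNM $X\to Y$ has $\Delta(P^\to)=0$, and we call $\Delta(P^\leftarrow)$ its \emph{gap}. The gap of an LSNM $X\leftarrow Y$ is $\Delta(P^\to)$. A positive gap implies identifiability. A method receives $N$ independent observations from an LSNM in $\cP(s,L)$ with positive gap and must return its direction.

\section{Limits of inference in LSNMs with correct noise specification}\label{sec:lower}

We begin with what no method can do. In both theorems, $\alpha\in(0,1/2)$ is arbitrary and $L\ge L_0(s,d)$ is large enough. The constant $c_\alpha>0$ does not depend on $N$.

\begin{theorem}\label{thm:lowerdir}
Let $d=1$ and $s>0$. For all large $N$, every method of cause-effect inference errs with probability at least $\alpha$ on some LSNM in $\cP(s,L)$ with gap at least $c_\alpha r_N$. This LSNM can be chosen with standard logistic noise, scale function $1$ and an infinitely differentiable location function.
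\end{theorem}

In particular, the bound applies to ML with the correct noise distribution. The second result concerns the residual in a single direction.

\begin{theorem}\label{thm:lowertest}
Let $d\ge1$ and $s>0$. For all large $N$, every test between the LSNMs in $\cB_d(s,L)$ and the laws in $\cB_d(s,L)$ with $\Delta\ge c_\alpha r_N$ errs with probability at least $\alpha$ on one of these laws. Consequently, every estimator of $\Delta$ has worst-case mean absolute error at least $\alpha c_\alpha r_N/2$ on $\cB_d(s,L)$.
\end{theorem}

Both are proved in Appendix~\ref{app:lower}. The rate has the following origin. A location function that oscillates with amplitude $\delta$ on a scale $h$ changes the apparent shape of the noise by an amount of order $\delta^2$. Only observations within distance about $h$ of each other can separate this from a real change of shape. There are about $N^2h^d$ such pairs, and each carries information of order $\delta^4$. Taking $\delta=h^s$ and $N^2h^d\delta^4=1$ gives $\delta^2=N^{-4s/(4s+d)}$.

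\section{Robustness of corrected independence testing}\label{sec:upper}

We first describe a correction of the residual features, and then show that it leads to the rates of Section~\ref{sec:lower}.

\subsection{The corrected independence testing method}

Let $\tau(y)=(1,y,y^2)$ and $m(\mu)=\int\tau\,d\mu$. For $M=(M_0,M_1,M_2)$ with $M_0>0$ and $M_0M_2>M_1^2$, put
\[
F(y,M)=\phi\bigg(\frac{M_0y-M_1}{\sqrt{M_0M_2-M_1^2}}\bigg),\qquad T(\mu)=\int F\big(y,m(\mu)\big)\,\mu(dy).
\]
Then $T(P_x)=\E[\phi(Z^*)\mid X=x]$, so
\begin{equation}\label{eq:sigma}
\Sigma(P)=\Cov\big(\phi(X),T(P_X)\big).
\end{equation}
We use two compact convex subsets of the domain of $F$:
\[
\cM_1=\{(1,M_1,M_2): M_1^2+1/L\le M_2\le L\},\qquad \cM=\{tM: M\in\cM_1,\ 1/L\le t\le L\}.
\]
A positive measure is \emph{admissible} if $m(\mu)\in\cM$ and $\int y^4d\mu\le L^2$. Admissible measures form a convex set. It contains every $P_x$ from $\cA_d(s,L)$ and every $p(x)P_x$ from $\cB_d(s,L)$.

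We encode a fit $(\widehat f,\widehat g)$, called the \emph{pilot}, by $\hM=(1,\widehat f,\widehat f^2+\widehat g^2)$. We assume $\hM(x)\in\cM_1$, which can be enforced by projection. The usual IT method uses the feature $F(Y,\hM(X))$. We replace it by
\[
\Phi_M(y_0,y_1,y_2,y_3)=\sum_{j=0}^3\frac1{j!}\,\partial_M^jF(y_0,M)\big[\tau(y_1)-M,\dots,\tau(y_j)-M\big].
\]
If the four arguments are independent with law $\mu$, the mean of this corrected feature is
\begin{equation}\label{eq:psi}
\Psi_M(\mu)=\sum_{j=0}^3\frac1{j!}\int\partial_M^jF(y,M)\big[m(\mu)-M,\dots,m(\mu)-M\big]\,\mu(dy).
\end{equation}
We also use \eqref{eq:psi} to define $\Psi_M$ on signed measures. It is a polynomial of degree four in $\mu$.

\begin{lemma}\label{lem:four}
For $M\in\cM$ and admissible $\mu$, we have $\|\Psi_M(\mu)-T(\mu)\|\le c\,|M-m(\mu)|^4$.
\end{lemma}

\begin{proof}
The argument of $\phi$ is affine in $y$, with coefficients that are smooth near $\cM$. Since the derivatives of $\phi$ are bounded,
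\begin{equation}\label{eq:deriv}
\|\partial_y^i\partial_M^jF(y,M)\|\le c\,(1+|y|^j)\qquad(M\in\cM,\ j\le4,\ i\le\lceil s\rceil).
\end{equation}
Apply Taylor's formula on the segment from $M$ to $m(\mu)$ and integrate in $y$.
\end{proof}

In an LSNM, $T(P_x)$ does not depend on $x$. So for any pilot, the conditional mean of the corrected feature is constant up to the fourth power of the pilot error. The case of zero error is the theorem of Sun and Schulte.

A dataset rarely has four responses at the same $x$. Algorithm~\ref{alg} uses four neighbours, and averages over their orderings to cancel the first-order error of this substitution. The number $\|\hS\|^2$ can be computed in $O(N^2)$ operations from derivatives of the Gaussian kernel.

\begin{algorithm}[t]
\caption{Corrected residual dependence for one regressor}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} $N$ pairs $(X_i,Y_i)$, with $N$ divisible by $4$, and a pilot $\hM$ fitted on separate data
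\State {\bfseries Output:} an estimate $\hS$ of $\Sigma(P)$
\State Sort the pairs by $X_i$, breaking ties by index, and cut them into consecutive blocks of four
\For{each block $B$}
\State Let $M_B$ and $\phi_B$ be the averages of $\hM(X_i)$ and $\phi(X_i)$ over $i\in B$
\State Let $\Phi_B$ be the average of $\Phi_{M_B}$ over the $24$ orderings of $(Y_i)_{i\in B}$
\EndFor
\State $\hS:=\frac4N\sum_B(\phi_B-\bar\phi)\otimes\Phi_B$, where $\bar\phi=\frac1N\sum_i\phi(X_i)$
\end{algorithmic}
\end{algorithm}

The pilot may come from any learner. A simple choice is the \emph{histogram pilot}: on a second sample of size $N$, average $\tau(Y_i)$ over each of $J$ equal subintervals of $[0,1]$ and project onto $\cM_1$. Empty subintervals receive a fixed point of $\cM_1$.

\subsection{Finite-sample guarantees under an unknown noise distribution}

\begin{theorem}\label{thm:block}
Let $P\in\cA_1(s,L)$. For every fixed pilot, Algorithm~\ref{alg} satisfies
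\[
\E\|\hS-\Sigma(P)\|\le c\,\big(N^{-1/2}+N^{-2s}+\err\big),\qquad
\err=\int\big(|\widehat f-f^*|^4+|\widehat g-g^*|^4\big)\,dP_X .
\]
For the histogram pilot with $J=\lceil\sqrt N\rceil$, the expected error is at most $c(N^{-1/2}+N^{-2s})$.
\end{theorem}

Here $dP_X$ denotes integration over the law of $X$. The proof is in Appendix~\ref{app:block}. When $s\ge1/4$, a pilot with $L^4$ error $N^{-1/8}$ is therefore enough for the oracle rate.

When $s<1/4$, typical neighbours are too far apart, and more weight must go to unusually close pairs and triples. Doing so gives our main result, in any dimension.

\begin{theorem}\label{thm:main}
For every $d\ge1$, $s>0$ and $L\ge1$, there is an estimator $\hS$ based on $N$ observations such that
\[
\sup_{P\in\cB_d(s,L)}\E\|\hS-\Sigma(P)\|\le c\,r_N .
\]
In particular, $\E\|\hS\|\le c\,r_N$ for every LSNM in the class, whatever its noise distribution.
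\end{theorem}

The estimator and the proof are in Appendix~\ref{app:main}. By Theorem~\ref{thm:lowertest}, the rate is optimal.

\begin{corollary}\label{cor:dir}
Estimate $\Sigma(P^\to)$ and $\Sigma(P^\leftarrow)$ as in Theorem~\ref{thm:main}, and return the direction with the smaller norm. On every LSNM in $\cP(s,L)$ with gap at least $\gamma$, this method errs with probability at most $c\,r_N/\gamma$. Hence, for $L\ge L_0$ and a fixed error probability in $(0,1/2)$, the minimax sample size as $\gamma\to0$ is
\[
N\asymp\gamma^{-\max\{2,\;1+1/(4s)\}} .
\]
\end{corollary}

\begin{proof}
By Chebyshev's inequality, each window contains at least $N/(2L)$ observations except with probability $c/N$. Given their number, the observations in a window are independent draws from $P^\to$ or $P^\leftarrow$. A wrong answer or a tie requires one of the two estimation errors to be at least $\gamma/2$. Markov's inequality gives the bound, and the term $c/N$ is absorbed because $\gamma\le2$. Theorem~\ref{thm:lowerdir} gives the matching lower bound on $N$.
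\end{proof}

The statistic can also be calibrated without knowing the constant $c$. For a permutation $\pi$ of the blocks, let $\hS^\pi=\frac4N\sum_B(\phi_{\pi(B)}-\bar\phi)\otimes\Phi_B$.

\begin{theorem}\label{thm:perm}
Let $s>1/4$, and run Algorithm~\ref{alg} with the histogram pilot and $J=\lceil\sqrt N/\log N\rceil$. Fix $k\ge1$ and $\epsilon>0$. Draw independent uniform permutations $\pi_1,\dots,\pi_k$, and reject if
\[
\|\hS\|>\max_{j\le k}\|\hS^{\pi_j}\|+\epsilon N^{-1/2}.
\]
For each LSNM in $\cA_1(s,L)$, the rejection probability is at most $1/(k+1)+o(1)$. Along any sequence of laws in $\cA_1(s,L)$ with $\sqrt N\Delta\to\infty$, it tends to one.
\end{theorem}

The proof is in Appendix~\ref{app:perm}. It shows that in an LSNM, $\hS$ differs by $o_P(N^{-1/2})$ from a statistic whose residual features are exactly independent of all the $X_i$.

\subsection{Theoretical comparison with uncorrected IT and with ML}

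A regression function in $C^s$ can be estimated with error $N^{-s/(2s+d)}$, and no better \citep{stone}. The uncorrected statistic is sensitive to this error at first order, so a bound through the accuracy of the fit never reaches $N^{-1/2}$. First-order debiasing leaves a remainder that is quadratic in the nuisance errors. The usual bound is then $N^{-1/2}+N^{-2s/(2s+d)}$, which is the oracle rate for $s\ge d/2$. Theorem~\ref{thm:main} lowers this threshold to $d/4$, and Theorem~\ref{thm:lowertest} shows that it cannot be lowered further. For $s=2$, the oracle rate is attainable with up to eight regressors.

Theorem~\ref{thm:lowerdir} and Corollary~\ref{cor:dir} compare IT with ML. Corrected IT, run without any knowledge of the noise, needs no more observations, up to a constant factor, than the best method designed for logistic noise needs in its worst case.

\section{Limitations of the results}\label{sec:limits}

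1) The oracle statement of Sun and Schulte needs only two moments. Our rates assume six moments, some smoothness and a bounded window for the regressor.
2) For $s<1/4$ and an arbitrary law of $X$, we prove only the upper bound $N^{-2s}$, and do not claim that it is optimal.
3) The estimator of Theorem~\ref{thm:main} is tuned with $s$ and $L$. Algorithm~\ref{alg} with the histogram pilot uses only $L$.
4) Optimality refers to the worst case at a given HSIC gap. A correctly specified likelihood may do better on a particular model.
5) We have not optimized constants or run experiments.

\section{Conclusion and future work}

The robustness of independence testing in LSNMs does not require an exact fit. After a third-order correction, residual dependence can be measured at the rate $\max\{N^{-1/2},N^{-4s/(4s+d)}\}$ without a noise model. This rate is optimal for estimation, for testing and, with two variables, for finding the causal direction. Open questions include adaptation to unknown smoothness below $d/4$, and the optimal rate in that range when the distribution of the cause is unrestricted.

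\appendix

\section{Expansion of the residual embedding}

Pairing \eqref{eq:deriv} with unit vectors shows that, for a signed measure $\eta$, $M\in\cM$ and $j\le4$,
\begin{equation}\label{eq:dual}
\Big\|\int\partial_M^jF(y,M)\,\eta(dy)\Big\|\le c\|\eta\|_*,\qquad |m(\eta)|\le c\|\eta\|_* .
\end{equation}
For admissible $\mu$, define the linear map
\[
T'(\mu)[\eta]=\int F(y,m(\mu))\,\eta(dy)+\int\partial_MF(y,m(\mu))[m(\eta)]\,\mu(dy).
\]

\begin{lemma}\label{lem:lin}
For admissible $\mu$ and $\nu$,
\[
T(\nu)=T(\mu)+T'(\mu)[\nu-\mu]+O(\|\nu-\mu\|_*^2).
\]
Moreover, $\|T'(\mu)[\eta]\|\le c\|\eta\|_*$ and $\|T'(\nu)[\eta]-T'(\mu)[\eta]\|\le c\|\nu-\mu\|_*\|\eta\|_*$.
\end{lemma}

\begin{proof}
Taylor's formula in $M$ gives
\[
T(\nu)=\int F(y,m(\mu))\,\nu(dy)+\int\partial_MF(y,m(\mu))[m(\nu-\mu)]\,\nu(dy)+O(|m(\nu-\mu)|^2).
\]
By \eqref{eq:dual}, replacing $\nu(dy)$ by $\mu(dy)$ in the second integral costs $O(\|\nu-\mu\|_*^2)$. The two bounds follow from \eqref{eq:dual} and the mean value inequality on $\cM$.
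\end{proof}

\section{Proofs for Theorems~\ref{thm:lowerdir} and~\ref{thm:lowertest}}\label{app:lower}

Let $Z$ have the logistic law $Q$, with density $q(z)=e^z/(1+e^z)^2$ and variance $\sigma^2$. Each $q^{(j)}/q$ is a polynomial in the logistic distribution function, so it is bounded together with all its derivatives. In particular, $|q'|\le q$ and $q''/q=1-6q$. It follows that, for shifts of size at most one, Taylor remainders of $q$ and $q'$ at $y$ carry a factor $O(q(y))$. Put $\eta(dz)=q''(z)\,dz$.

Given the law of $X$, write $P_f$ for the law of $(X,f(X)+Z)$. We take $L_0$ large enough that $m(Q)$ lies in the relative interior of $\cM_1$ and $\E Z^4<L_0^2$. Then every probability law close to $Q$ in $\|\cdot\|_*$ is admissible.

\subsection{Two lemmas}

\begin{lemma}\label{lem:gap}
Consider a sequence of laws $P$ with $P_x=R+t\,b(x)\eta+o(t)$ in $\|\cdot\|_*$, uniformly in $x$. Here $t\downarrow0$, the functions $b$ are uniformly bounded, and $R$ is a probability law with $\|R-Q\|_*\to0$. Then, for a constant $c_0>0$,
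\[
\Delta(P)=c_0\,t\,\|\Cov(\phi(X),b(X))\|+o(t).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lin} gives $T(P_x)=T(R)+t\,b(x)T'(Q)[\eta]+o(t)$. By \eqref{eq:sigma}, the formula holds with $c_0=\|T'(Q)[\eta]\|$. We have $m(Q)=(1,0,\sigma^2)$ and $m(\eta)=(0,0,2)$. Integration by parts gives
\[
T'(Q)[\eta]=\int\phi(z/\sigma)q''(z)\,dz-\int\frac{z}{\sigma^3}\phi'(z/\sigma)q(z)\,dz
=\int\phi(z/\sigma)\Big(q'(z)+\frac{zq(z)}{\sigma^2}\Big)'dz .
\]
If this were zero, injectivity of the embedding would make $q'+zq/\sigma^2$ constant, hence zero. Then $q$ would be Gaussian, which it is not.
\end{proof}

Injectivity also shows that $\Cov(\phi(X),b(X))\ne0$ unless $b(X)$ is almost surely constant.

\begin{lemma}\label{lem:kl}
Let $X\in\R^d$ have density at most $1$. Let $f$ be a random function with $|f|\le\delta\le1$. Suppose its restrictions to two sets are independent whenever the sets are more than $2h$ apart in the sup distance. With $\bar P=\E_fP_f$,
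\[
\KL\big(\E_fP_f^{\otimes N}\,\big\|\,\bar P^{\otimes N}\big)\le c\,N^2h^d\delta^4 .
\]
\end{lemma}

\begin{proof}
The $X_i$ have the same law under both measures, so we condition on them. Let $\bar q_i(y)=\E_fq(y-f(X_i))$, and let $\tilde f$ be an independent copy of $f$. The conditional chi-square divergence satisfies
\[
1+\chi^2=\E_{f,\tilde f}\prod_i(1+\xi_i),\qquad
\xi_i=\int\Big(\frac{q(y-f(X_i))}{\bar q_i(y)}-1\Big)\Big(\frac{q(y-\tilde f(X_i))}{\bar q_i(y)}-1\Big)\bar q_i(y)\,dy .
\]
Here $1+\xi_i\ge0$ and $\E\xi_i=0$. Both ratios lie in $[e^{-2\delta},e^{2\delta}]$, so $|\xi_i|\le c\delta^2$.

Call $i$ isolated if no other sample point is within $2h$ of $X_i$. Its factor is independent of the others and has mean one, so it can be dropped. Partition $\R^d$ into a grid of cubes of side $3h$. Let $n_C$ be the number of non-isolated points in cube $C$, and $S_C$ the sum of their $\xi_i$. Colour the cubes with $2^d$ colours by the parities of their grid coordinates. Within one colour, the $S_C$ are independent. H\"older's inequality and Hoeffding's lemma give
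\[
1+\chi^2\le\E\exp\Big(\sum_CS_C\Big)\le\prod_C\big(\E e^{2^dS_C}\big)^{2^{-d}}\le\exp\Big(c\delta^4\sum_Cn_C^2\Big).
\]
Now $\sum n_C^2=\sum n_C(n_C-1)+\sum n_C$ is at most twice the number of ordered pairs of distinct sample points within distance $3h$. Its expectation is at most $cN^2h^d$. Use $\KL\le\log(1+\chi^2)$ and average over the $X_i$.
\end{proof}

Below, $\epsilon\in(0,1]$ is a small constant chosen in terms of $\alpha$, and $N\to\infty$.

\subsection{Proof for Theorem~\ref{thm:lowerdir}}

We construct a possibly random $f$ and a law $\bar P$, invariant under exchanging $X$ and $Y$, such that
\begin{enumerate}
\item[(i)] $\KL(\E_fP_f^{\otimes N}\,\|\,\bar P^{\otimes N})\le c\epsilon^2$;
\item[(ii)] with probability tending to one, $P_f$ has gap at least $c_\alpha r_N$;
\item[(iii)] $P_f\in\cP(s,L)$.
\end{enumerate}
This suffices. By (i), symmetry and Pinsker's inequality, the mixture $\E_fP_f^{\otimes N}$ is within $c\epsilon$ in total variation of its mirror image, which is a mixture over LSNMs $X\leftarrow Y$. Any method errs with probability at least $1/2-c\epsilon$ under one of the two. Discarding the $f$ that violate (ii) changes this by $o(1)$. For small $\epsilon$ and large $N$, the result exceeds $\alpha$.

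\paragraph{The case $s\ge1/4$.}
Let $X\sim Q$, $t=\epsilon N^{-1/2}$, $f=t\,q''/q$ and $\bar P=Q\otimes Q$. The likelihood ratio $dP_f/d\bar P$ is $1+O(t)$ uniformly, so $\KL(P_f\|\bar P)\le ct^2$. This gives (i). The joint density is
\[
q(x)q(y)-t\,q''(x)q'(y)+O\big(t^2q(x)q(y)\big).
\]
So the law of $X$ given $Y=y$ is $Q-t\,(q'/q)(y)\,\eta+O(t^2)$. On $[0,1]$, the density of $Y$ tends uniformly to $q$, and $q'/q$ is not constant. Lemma~\ref{lem:gap}, applied to $P_f^\leftarrow$, gives (ii).

\paragraph{The case $s<1/4$: construction.}
Let $h=N^{-2/(4s+1)}$ and $\delta=\epsilon h^s$, so that $\delta^2=\epsilon^2r_N$. With $\Theta$ uniform on the circle $\R/2\pi\mathbb Z$, define
\[
p(y)=\E\,q(y-\delta\cos\Theta),\qquad v(y)=\delta^{-2}\,\E\big[q(y-\delta\cos\Theta)\cos2\Theta\big].
\]
We have $\E\cos2\Theta=\E[\cos\Theta\cos2\Theta]=0$ and $\E[\cos^2\Theta\cos2\Theta]=1/4$. Taylor's formula therefore gives
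\[
v=q''/8+O(\delta q),\qquad |v|+|v'|\le cq,\qquad \int v=0 .
\]
Also $e^{-\delta}q\le p\le e^\delta q$ and $|p'|\le p$. Fix an absolute constant $\kappa>0$ so small that $a=\kappa v/p$ satisfies $|a|\le1/2$. Then $|a'|\le c$. Let $X$ have density $p$.

Take independent uniform points $U_j$, $j\in\mathbb Z$, on the circle, and let $W_j\in[0,2\pi)$ represent $U_{j+1}-U_j$. Fix a smooth $\lambda:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put
\[
U(x)=U_j+\lambda(x/h-j)\,W_j\qquad\text{for }jh\le x\le(j+1)h .
\]
This is a smooth path on the circle. Each $U(x)$ is uniform, because $W_j$ is independent of $U_j$.

For $|a|\le1/2$, the map $G_a(\vartheta)=\vartheta+\frac a2\sin2\vartheta$ is a diffeomorphism of the circle with $G_a'\ge1/2$. Define
\[
f(x)=\delta\cos\Big(G_{a(x)}^{-1}\big(U(x)\big)\Big).
\]
Then $f$ is smooth, $|f|\le\delta$ and $|f'|\le c\delta/h$. Hence $\|f\|_{C^s}\le c\delta h^{-s}\le c$.

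The angle $G_{a(x)}^{-1}(U(x))$ has density $1+a(x)\cos2\vartheta$ with respect to the uniform law. Thus $\bar P=\E_fP_f$ has density
\begin{equation}\label{eq:sym}
p(x)\big(p(y)+\delta^2a(x)v(y)\big)=p(x)p(y)+\kappa\delta^2v(x)v(y),
\end{equation}
which is symmetric. Restrictions of $f$ to sets more than $2h$ apart depend on disjoint sets of the $U_j$. Lemma~\ref{lem:kl} bounds the divergence by $cN^2h\delta^4=c\epsilon^4$, which gives (i).

\paragraph{The case $s<1/4$: the gap.}
Let $\nu_y(dx)=p(x)q(y-f(x))\,dx$. For $j=1,2$, let $\zeta_j(dx)=p(x)(f(x)^j-\E f(x)^j)\,dx$. Expanding $q$ to second order gives
\[
\sup_{y\in[0,1]}\|\nu_y-\E\nu_y\|_*\le c\,(\|\zeta_1\|_*+\|\zeta_2\|_*+\delta^3).
\]
Let $I_z=(z,\infty)$ for $z\ge0$ and $I_z=(-\infty,z)$ for $z<0$. Writing $u(x)=u(0)+\int_0^xu'$ shows that
\[
\|\zeta_j\|_*\le|\zeta_j(\R)|+\int(1+z^4)\,|\zeta_j(I_z)|\,dz .
\]
The covariance of $f(x)^j$ and $f(x')^j$ is at most $\delta^2$ in absolute value, and is zero for $|x-x'|>2h$. Hence $\E\zeta_j(I)^2\le c\delta^2h\int_Ip$ for every interval $I$. Since $\int_{I_z}p\le ce^{-|z|}$, we obtain $\E\|\zeta_j\|_*\le c\delta\sqrt h$. This is $o(\delta^2)$ because $s<1/2$.

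By Markov's inequality, there are events of probability tending to one on which $\sup_y\|\nu_y-\E\nu_y\|_*$ is bounded by a deterministic sequence $o(\delta^2)$. On these events, \eqref{eq:sym} shows that $Y$ has density $p(y)+o(\delta^2)$ on $[0,1]$. It also shows that the law of $X$ given $Y=y$ is
\[
p(x)\,dx+\delta^2a(y)v(x)\,dx+o(\delta^2)=p(x)\,dx+\delta^2\,\frac{\kappa\,q''(y)}{64\,q(y)}\,\eta+o(\delta^2).
\]
Here $p/q\to1$ uniformly, and $q''/q=1-6q$ is not constant on $[0,1]$. Lemma~\ref{lem:gap} with $t=\delta^2$, applied to $P_f^\leftarrow$, gives (ii).

\paragraph{Membership in the class.}
In both cases $|f|\le1$ for large $N$, and $\|f\|_{C^s}\le c$. The density of $X$ lies within constant factors of $q$ and has bounded derivatives of every order. For $u\in\cU$, the function $b\mapsto\int u(y)q(y-b)\,dy$ has derivatives of each order bounded on $[-1,1]$, uniformly in $u$. Composing it with $f$ shows that $P_f^\to\in\cB_1(s,L)$.

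For $y\in[0,1]$, the factor $q(y-f(x))$ is bounded away from zero and has bounded $y$-derivatives, uniformly in $x$. The same then holds for the density of $Y$. So the conditional density of $X$ lies within constant factors of $q(x)$, and its $y$-derivatives are $O(q(x))$. This gives the moment, variance and smoothness conditions for $P_f^\leftarrow$. Both windows have probability bounded away from zero. All these bounds depend only on $s$, so (iii) holds for $L\ge L_0$. \qed

\subsection{Proof for Theorem~\ref{thm:lowertest}}

Let $X$ be uniform on $[0,1]^d$, and write $x_1$ for the first coordinate of $x$.

Suppose $s\ge d/4$, and let $t=\epsilon N^{-1/2}$. Compare the LSNM $P_x=Q$ with the law $\bar P_x=Q+tx_1\eta$. Both lie in $\cB_d(s,L)$ for large $N$. The divergence between the samples is at most $cNt^2=c\epsilon^2$. By Lemma~\ref{lem:gap}, $\Delta(\bar P)/t$ has a positive limit.

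Suppose $s<d/4$. Let $h=1/\lceil N^{2/(4s+d)}\rceil$ and $\delta=\epsilon h^s$. Fix a smooth, nonzero, $\mathbb Z^d$-periodic function $w$ with $|w|\le1$ that vanishes near the faces of the unit cube. On each grid cube of side $h$, put $f(x)=\pm\delta x_1w(x/h)$, with independent fair signs. Derivatives of $f$ of order $j$ are $O(\delta h^{-j})$, so $\|f\|_{C^s}\le c$. As above, $P_f\in\cB_d(s,L)$.

The law $\bar P=\E_fP_f$ is the average of the two models in which all signs agree, so it also lies in the class. Lemma~\ref{lem:kl} bounds the divergence by $c\epsilon^4$. Moreover,
\[
\bar P_x=Q+\delta^2b(x)\eta+O(\delta^3),\qquad b(x)=\tfrac12x_1^2\,w(x/h)^2 .
\]
By periodic averaging, $\Cov(\phi(X),b(X))$ converges to $\Cov(\phi(X),b_0(X))\ne0$, where $b_0(x)=\frac12x_1^2\int_{[0,1]^d}w^2$. By Lemma~\ref{lem:gap}, $\Delta(\bar P)/\delta^2$ has a positive limit. Also $\delta^2/r_N\to\epsilon^2$.

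In both cases, Pinsker's inequality shows that any test errs with probability at least $1/2-c\epsilon$ on some law. Choose $\epsilon$ so that this exceeds $\alpha$. For the last claim, apply the result to the test that compares the estimator with $c_\alpha r_N/2$. \qed

\section{Proof for Theorem~\ref{thm:block}}\label{app:block}

Condition on $X_1,\dots,X_N$. The responses are then independent with laws $P_i=P_{X_i}$. Let $\ell_B$ be the length of the interval spanned by block $B$, so that $\sum_B\ell_B\le1$. Put $s'=\min\{s,1/2\}$ and $e_i=|\hM(X_i)-m(P_i)|$. On $\cM_1$, the correspondence between $M$ and the pair (mean, standard deviation) is bi-Lipschitz. So $\E e_i^4$ and $\err$ are within constant factors of each other.

\paragraph{Variance.}
By \eqref{eq:deriv}, $\|\Phi_B\|\le c\prod_{i\in B}(1+|Y_i|^3)$. So $\Phi_B$ has bounded conditional second moment. The blocks are independent, and hence $\hS$ has conditional variance $O(1/N)$.

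\paragraph{Bias.}
Label the points of $B$ by $1,\dots,4$. The conditional mean of $\Phi_B$ is $S(P_1,\dots,P_4)$, where $S$ is a symmetric four-linear map. It is bounded for $\|\cdot\|_*$ by \eqref{eq:dual}. Write $P_i=\bar P+D_i$, where $\bar P$ is the average of the four laws. Then $\sum D_i=0$ and $\|D_i\|_*\le L\ell_B^{s'}$. The terms linear in the $D_i$ cancel, both in $S$ and in Lemma~\ref{lem:lin}. Therefore
\[
S(P_1,\dots,P_4)=\Psi_{M_B}(\bar P)+O(\ell_B^{2s'}),\qquad \tfrac14\sum_iT(P_i)=T(\bar P)+O(\ell_B^{2s'}).
\]
Since $|M_B-m(\bar P)|\le\frac14\sum e_i$, Lemma~\ref{lem:four} gives
\begin{equation}\label{eq:bias}
\Big\|\E[\Phi_B\mid X_1,\dots,X_N]-\tfrac14\sum_{i\in B}T(P_i)\Big\|\le c\Big(\ell_B^{2s'}+\sum_{i\in B}e_i^4\Big).
\end{equation}
Also $\|\phi_B-\phi(X_i)\|\le c\ell_B\le c\ell_B^{2s'}$ for $i\in B$. By Jensen's inequality, $\frac4N\sum_B\ell_B^{2s'}\le(4/N)^{2s'}$. So the conditional mean of $\hS$ is
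\[
\frac1N\sum_i(\phi(X_i)-\bar\phi)\otimes T(P_{X_i})+O\Big(N^{-2s'}+\frac1N\sum_ie_i^4\Big).
\]
The first term is a sample covariance of bounded independent pairs. By \eqref{eq:sigma}, its expected distance from $\Sigma(P)$ is $O(N^{-1/2})$. This proves the first claim.

\paragraph{The histogram pilot.}
Let a subinterval have probability $\rho>0$ and contain $n$ pilot observations. Let $\bar M\in\cM_1$ be the mean of $\tau(Y)$ given that $X$ lies in it. For $x$ in the subinterval, $|\bar M-m(P_x)|\le cJ^{-\min\{s,1\}}$. The set $\cM_1$ is bounded and projection onto it is a contraction, so
\[
\E\big[|\hM(x)-\bar M|^4\mid n\big]\le c\,\E\big[|\hM(x)-\bar M|^2\mid n\big]\le\frac{c}{1+n}.
\]
As $n$ is binomial, $\E(1+n)^{-1}\le(N\rho)^{-1}$. Multiplying by $\rho$ and summing over subintervals gives
\begin{equation}\label{eq:pilot}
\E\,\err\le c\,\big(J^{-4\min\{s,1\}}+J/N\big).
\end{equation}
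Take $J=\lceil\sqrt N\rceil$. \qed

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

We use two independent samples of size $N\ge4$, which only changes constants. Put $\mu_x=p(x)P_x$. Since $F$ is homogeneous of degree zero in $M$, we have $T(\mu_x)=p(x)T(P_x)$. Thus
\[
\Sigma(P)=\Gamma_\phi-\E\phi(X)\otimes\Gamma_1,\qquad \Gamma_\omega=\int\omega(x)\otimes T(\mu_x)\,dx\quad(\omega\in\{\phi,1\}).
\]
It suffices to estimate each $\Gamma_\omega$ with expected error $O(r_N)$. We then set $\hS=\widehat\Gamma_\phi-\bar\phi\otimes\widehat\Gamma_1$, and use $\|\bar\phi\|\le1$, $\|\Gamma_1\|\le1$ and $\E\|\bar\phi-\E\phi(X)\|\le N^{-1/2}$.

\paragraph{Projections.}
For $K$ a power of $2^d$, divide $[0,1]^d$ into $K$ equal cubes. These partitions are nested. Let $\Lambda_K(x,x')$ equal $K$ if $x$ and $x'$ lie in the same cube, and $0$ otherwise. Let $\Pi_K(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. By scaling, $|\Pi_K|\le c\Lambda_K$.

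Define the signed measure $\mu_x^K=\int\Pi_K(x,x')\mu_{x'}\,dx'$, and let $\mu_x^\infty=\mu_x$. For $u\in\cU$, the function $x\mapsto\int u\,d\mu_x$ has $C^s$ norm at most $c$. The projection reproduces its Taylor polynomial on each cube, so
\begin{equation}\label{eq:approx}
\|\mu_x^K-\mu_x\|_*\le cK^{-s/d}\le cK^{-\beta}.
\end{equation}
Let $J\le K_1\le K_2\le K_3$ be the smallest powers of $2^d$ that are at least, respectively,
\[
N^{1/(4\beta+1)},\qquad N,\qquad N^{1/2+1/(4\beta+1)},\qquad N^{2/(4\beta+1)} .
\]

\paragraph{Step 1: the pilot.}
On the first sample, compute $\frac1N\sum_i\Pi_J(x,X_i)\tau(Y_i)$, and let $\hM(x)$ be its projection onto $\cM$. Before projection, this estimator of $m(\mu_x)$ has bias $O(J^{-\beta})$ and a centred part $\xi$ with $\E|\xi|^2\le cJ/N$. As $\cM$ is convex and bounded and contains $m(\mu_x)$,
\[
\E|\hM(x)-m(\mu_x)|^4\le c\big(J^{-4\beta}+\E\min\{1,|\xi|^4\}\big)\le c(J^{-4\beta}+J/N)\le c\,r_N .
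\]
By Lemma~\ref{lem:four}, replacing $T(\mu_x)$ by $\Psi_{\hM(x)}(\mu_x)$ in $\Gamma_\omega$ costs $O(r_N)$ in expectation. From now on, condition on the first sample.

\paragraph{Step 2: an approximation that is affine in the unsmoothed measure.}
Fix $x$ and write $\Psi=\Psi_{\hM(x)}$. Put
\[
\nu=\mu_x^{K_1},\qquad A=\mu_x-\nu,\qquad A_2=\mu_x^{K_2}-\nu,\qquad A_3=\mu_x^{K_3}-\nu .
\]
By \eqref{eq:dual}, the derivatives of the polynomial $\Psi$ at $\nu$ are bounded symmetric multilinear maps for $\|\cdot\|_*$. Define
\begin{equation}\label{eq:tilde}
\widetilde\Psi_x=\Psi(\nu)+\Psi'(\nu)[A]+\tfrac12\Psi''(\nu)[A_3,\,2A-A_3]+\tfrac16\Psi'''(\nu)[A_2,\,A_2,\,3A-2A_2].
\end{equation}
Expand $\Psi(\nu+A)$, and use the identities $a^2-b(2a-b)=(a-b)^2$ and $a^3-b^2(3a-2b)=(a-b)^2(a+2b)$. This gives
\begin{align*}
\Psi(\mu_x)-\widetilde\Psi_x={}&\tfrac12\Psi''(\nu)[A-A_3,\,A-A_3]\\
&+\tfrac16\Psi'''(\nu)[A-A_2,\,A-A_2,\,A+2A_2]+O(\|A\|_*^4).
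\end{align*}
By \eqref{eq:approx}, its norm is at most
\[
c\big(K_3^{-2\beta}+K_2^{-2\beta}K_1^{-\beta}+K_1^{-4\beta}\big)\le c\big(r_N+N^{-2\beta-2\beta/(4\beta+1)}+N^{-4\beta}\big)\le c\,r_N .
\]

\paragraph{Step 3: an unbiased estimator.}
Multiply out \eqref{eq:psi} and \eqref{eq:tilde}. Then $\int\omega(x)\otimes\widetilde\Psi_x\,dx$ is a sum of a bounded number of terms
\begin{equation}\label{eq:mono}
\int\!\!\int w(x,y_1,\dots,y_n)\,\mu_x^{k_1}(dy_1)\cdots\mu_x^{k_n}(dy_n)\,dx,\qquad 1\le n\le4 .
\end{equation}
Each $w$ is known, and $\|w\|\le c\prod_i(1+|y_i|^3)$ by \eqref{eq:deriv}. The resolutions $k_i$ belong to $\{K_1,K_2,K_3,\infty\}$, and we order them so that $k_1\ge\dots\ge k_n$.

By the form of \eqref{eq:tilde}, only $k_1$ can be infinite. Among $k_2,\dots,k_n$, all equal $K_1$ except for either one factor $K_3$ or at most two factors $K_2$. Therefore
\begin{equation}\label{eq:prod}
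\prod_{i=2}^n\frac{k_i}N\le c\max\Big\{\frac{K_3}N,\frac{K_2^2}{N^2}\Big\}\le c\,Nr_N^2 .
\end{equation}
For observations $O_i=(X_i,Y_i)$, put
\[
H(O_1,\dots,O_n)=\int w(x,Y_1,\dots,Y_n)\prod_{i=1}^n\Pi_{k_i}(x,X_i)\,dx,
\]
where $\Pi_\infty(x,X_1)\,dx$ means the unit mass at $X_1$. The mean of $H$ is \eqref{eq:mono}. Let $\bar H$ be the average of $H$ over all ordered $n$-tuples of distinct observations from the second sample. The estimator $\widehat\Gamma_\omega$ is the sum of these averages over the terms \eqref{eq:mono}.

\paragraph{Step 4: the variance.}
In the Hoeffding decomposition of $H$, the component indexed by a nonempty $I\subseteq\{1,\dots,n\}$ has second moment at most $\E\|\E[H\mid O_I]\|^2$. Its values on different sets of observations are orthogonal. Hence
\begin{equation}\label{eq:hoeff}
\E\|\bar H-\E H\|^2\le c\sum_{I\ne\emptyset}N^{-|I|}\,\E\big\|\E[H\mid O_I]\big\|^2 .
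\end{equation}
Because the partitions are nested,
\[
\|H\|\le c\prod_{i=1}^n(1+|Y_i|^3)\prod_{i=2}^n\Lambda_{k_i}(X_1,X_i).
\]
Let $j=\min I$. Integrating out $O_i$ for $i\notin I\cup\{1\}$ contributes a bounded factor, since $p$ and the conditional moments are bounded. Suppose $j>1$. Wherever $\Lambda_{k_j}(X_1,X_j)\ne0$, nesting gives $\Lambda_{k_i}(X_1,X_i)=\Lambda_{k_i}(X_j,X_i)$ for all $i>j$. So integrating out $O_1$ also contributes a bounded factor. For every $j$ we obtain
\[
\big\|\E[H\mid O_I]\big\|\le c\prod_{i\in I}(1+|Y_i|^3)\prod_{i\in I\setminus\{j\}}\Lambda_{k_i}(X_j,X_i).
\]
By the sixth-moment condition, the second moment of the right side is at most $c\prod_{i\in I\setminus\{j\}}k_i$. Since every $k_i\ge N$, \eqref{eq:prod} shows that each summand in \eqref{eq:hoeff} is at most
\[
\frac cN\prod_{i\in I\setminus\{j\}}\frac{k_i}N\le c\,r_N^2 .
\]
Together with Steps 1 and 2, this gives $\E\|\widehat\Gamma_\omega-\Gamma_\omega\|\le c\,r_N$. \qed

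\section{Proof for Theorem~\ref{thm:perm}}\label{app:perm}

We keep the notation of Appendix~\ref{app:block}. Since $s>1/4$, \eqref{eq:pilot} gives $\E\,\err=o(N^{-1/2})$, uniformly on the class.

\paragraph{Level.}
Fix an LSNM. The $Z_i^*$ are independent, identically distributed and independent of the $X_i$, also after sorting. Let $M^0=(1,0,1)$. Let $\Phi_B^0$ be the average of $\Phi_{M^0}$ over the orderings of $(Z_i^*)_{i\in B}$, and put $D_B=\Phi_B-\Phi_B^0$. Write $\E'$ for expectation given the $X_i$, the pilot and the permutations.

We have $\E'\Phi_B^0=\E\phi(Z^*)=T(P_i)$ for every $i$. So \eqref{eq:bias} gives
\begin{equation}\label{eq:d1}
\E\,\frac4N\sum_B\|\E'D_B\|\le c\,(N^{-2s'}+\E\,\err)=o(N^{-1/2}).
\end{equation}

Write $M_B=(1,f_B,f_B^2+g_B^2)$ with $g_B>0$. The substitution $y\mapsto(y-f_B)/g_B$ acts on $\tau(y)$ by a linear map $G$. This map satisfies $GM_B=M^0$ and $F(y,M)=F((y-f_B)/g_B,GM)$. By the chain rule, $\Phi_B$ is the symmetrized $\Phi_{M^0}$ evaluated at
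\[
(Y_i-f_B)/g_B=a_iZ_i^*+b_i,\qquad i\in B .
\]
The pairs $(a_i,b_i)$ are fixed under $\E'$, lie in a compact set, and satisfy $|a_i-1|+|b_i|\le c(\ell_B^{s'}+\sum_{j\in B}e_j)$. The average of this bound over the blocks tends to zero in mean. By dominated convergence, $\E'\|D_B\|^2$ is a fixed continuous function of $(a_i,b_i)_{i\in B}$, and it vanishes when all the pairs equal $(1,0)$. Therefore
\begin{equation}\label{eq:d2}
\E\,\frac4N\sum_B\|D_B\|^2\to0 .
\end{equation}

Let $\pi_0$ be the identity, and let $\hS_0^{\pi}$ be $\hS^{\pi}$ with $\Phi_B^0$ in place of $\Phi_B$. The $D_B$ are independent under $\E'$. So \eqref{eq:d1} and \eqref{eq:d2} give $\E\|\hS^{\pi_j}-\hS_0^{\pi_j}\|=o(N^{-1/2})$ for $0\le j\le k$. Outside an event of probability $o(1)$, rejection then implies $\|\hS_0^{\pi_0}\|>\max_{1\le j\le k}\|\hS_0^{\pi_j}\|$. The $\Phi_B^0$ are independent, identically distributed and independent of the $X_i$. Hence these $k+1$ norms are exchangeable, and the last event has probability at most $1/(k+1)$.

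\paragraph{Power.}
For a uniform permutation of the $n=N/4$ blocks,
\[
\E_\pi\|\hS^\pi\|^2=\frac1{n^2(n-1)}\sum_B\|\phi_B-\bar\phi\|^2\sum_B\|\Phi_B-\bar\Phi\|^2,
\]
where $\bar\Phi$ is the average of the $\Phi_B$. Its expectation is $O(1/N)$ on the whole class, so the rejection threshold is $O_P(N^{-1/2})$. By Theorem~\ref{thm:block}, $\|\hS\|=\Delta+O_P(N^{-1/2})$. Hence the test rejects with probability tending to one when $\sqrt N\Delta\to\infty$. \qed

\end{document}
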